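# Committing to Nash Equilibria in Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated non-atomic congestion game, the population can converge to a Nash equilibrium while every individual changes her route forever. We ask how soon the individuals can stop, when each observes only her own noisy losses. In games with a fully supported equilibrium, we show that almost every player can commit irrevocably to one route after finitely many days while the population still reaches an exact equilibrium. The fraction of players who are uncommitted on day $\tau$ can be $O(\tau^{-1/2})$. This order is optimal: for generic congestion functions, no learning rule that reaches equilibrium achieves $o(\tau^{-1/2})$. The optimal rule is an urn version of the discrete replicator algorithm and uses one bit of feedback per day. It has a sharp threshold: if the urns start large and grow like $b\sqrt\tau$, the population reaches equilibrium if and only if $b\ge2$.

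## 1 Introduction

In a congestion game, players choose bundles of resources, such as routes in a network, and a resource becomes more costly as its load grows. With a continuum of players, the Nash equilibria are the minimizers of a convex potential. Learning models describe how players could find them by playing repeatedly.

Krichene, Drighès and Bayen [10] study learning with vanishing rates. They introduce a discrete replicator algorithm, REP, and a class of perturbations of it, AREP. They prove that the population distribution converges to the set of equilibria whenever it obeys an AREP rule with sublinear discounted regret. This is a statement about the aggregate. The individuals in their examples draw a fresh route every day, and if the equilibrium splits a population, almost all of its members switch infinitely often. We ask whether the players can stop, and how soon, when they learn from private noisy observations.

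A single learner who can stop experimenting ends on an inferior action with positive probability, as Rothschild [19] observed. Lamberton, Pagès and Tarrès [14] analyze this failure for the linear reward-inaction scheme, a sampled form of REP, and show that it occurs for all rates of order $\tau^{-1/2}$. In a congestion game there is a way out. If too many players commit to a route, it becomes slow, and those still undecided can compensate. The question is how large a reserve of undecided players this requires.

The closest question has been studied in market entry games. Duffy and Hopkins [8] show that finitely many reinforcement learners sort themselves into pure strategies, and Perepelitsa [17] estimates the time scale of sorting through a PDE approximation. Small-step and continuum limits of reward-inaction learning are derived in [2, 3, 12]. Work on payoff-based learning in congestion games proves convergence to perturbed equilibria [5], or bounds the time to an approximate equilibrium [6, 7, 15]. To our knowledge, these works neither reach an exact equilibrium of the non-atomic game with players who all commit, nor limit how fast this could be done.

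We show that the optimal reserve has order $\tau^{-1/2}$. After presenting the model in Sections 2 and 3, we analyze an urn rule in Section 4. With urns of size about $b\sqrt\tau$ and $b\ge2$, the population converges to an equilibrium and the uncommitted fraction has order $\tau^{-2/b^2}$. For $b<2$ the population misses the equilibrium, although every individual follows an AREP update (Theorem 1). In Section 5 we prove the matching lower bound for arbitrary rules (Theorem 2). It survives, up to a factor $\sqrt{\log\tau}$, when players make no commitment and we only count those who will ever switch again.

Section 4 borrows from population genetics. The urn is a Moran model [16], and we trace it backwards with the ancestral selection graph of Krone and Neuhauser [11]. The idea that sampling noise exhausts the variation on which selection acts is Robertson's [18]. Section 5 uses change of measure, as in bandit lower bounds [13], together with the familiar device of modifying a function away from the points already queried.

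## 2 The congestion game model

There is a finite set $\mathcal R$ of resources, and there are $K$ populations of masses $m_k>0$ with $\sum_k m_k=1$. Players of population $k$ choose from a set $\mathcal P_k$ of nonempty subsets of $\mathcal R$, called bundles. Let $\mathcal P$ be the disjoint union of the $\mathcal P_k$. We assume that each resource lies in some bundle and that some population has at least two bundles. These data form the *structure* of the game, which is fixed throughout. The symbol $\|\cdot\|$ denotes the maximum norm.

A distribution $\mu$ belongs to the product $\Delta$ of the simplexes over the $\mathcal P_k$. Given congestion functions $c_r:[0,1]\to\mathbb R_+$, its loads and losses are
$$
\phi_r=(\bar M\mu)_r=\sum_k m_k\sum_{p\in\mathcal P_k:\,r\in p}\mu_p,\qquad \ell_p(\mu)=\sum_{r\in p}c_r(\phi_r).
$$

### 2.1 Nash equilibria

A distribution is a Nash equilibrium if each population uses only its bundles of minimal loss. For continuous non-decreasing $c_r$, the set $\mathcal N$ of equilibria is the set of minimizers of the convex potential
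$$
V(\mu)=\sum_r\int_0^{\phi_r}c_r(u)\,du,
$$
and $\partial V/\partial\mu_p=m_k\ell_p$ for $p\in\mathcal P_k$; see [10].

**Assumption 1.**

1. Each $c_r$ is non-decreasing and $L$-Lipschitz, and all losses lie in $[0,1]$.
2. Each $c_r$ is either constant or has difference quotients at least $\lambda(a)>0$ on $[a,1]$, for every $a\in(0,1)$.
3. Some $\mu^*\in\mathcal N$ has full support: $\mu^*_p\ge\underline\mu>0$ for all $p$.

Polynomials with non-negative coefficients satisfy the first two conditions after scaling. Proposition 1 will show why the third is needed.

Outside Section 5, the letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on the structure, $L$, $\lambda(\cdot)$, $\underline\mu$ and the parameter $b$ introduced below.

### 2.2 The spread of the losses

We measure the distance from equilibrium in two ways:
$$
W(\mu)=V(\mu)-V(\mu^*),\qquad D(\mu)=\max_k\max_{p,q\in\mathcal P_k}|\ell_p(\mu)-\ell_q(\mu)|.
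$$

**Lemma 1.** *Under Assumption 1, $D^2\le CW$ on $\Delta$, and hence $\mathcal N=\{D=0\}$. For every $\beta>0$ there is $C_\beta$ such that $W(\mu)\le C_\beta D(\mu)^2$ whenever $\min_p\mu_p\ge\beta$.*

The proof is in Appendix A.

## 3 Learning from private signals

### 3.1 The learning framework

On day $\tau\in\mathbb N$, a player of population $k$ chooses a bundle $A^{(\tau)}\in\mathcal P_k$. She then receives private signals $Y^{(\tau)}=(Y^{(\tau)}_p)_{p\in\mathcal P_k}$. These are Bernoulli variables of means $\ell_p(\mu^{(\tau)})$, independent across bundles and days. One may read $Y_p^{(\tau)}=1$ as a delay on route $p$.

**Definition 1 (Learning rule).** A learning rule specifies, for each population, the law of a private seed $\omega$, independent of the signals, and measurable maps giving $A^{(\tau)}$ as a function of $(\omega,Y^{(0)},\dots,Y^{(\tau-1)})$. We write $\mathcal F_\tau$ for the $\sigma$-algebra generated by these variables. The rule does not take the congestion functions as input.

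Players randomize independently. As in [10], we identify the population distribution with the law of a representative player's action:
$$
\mu^{(\tau)}_p=\mathbb P_k(A^{(\tau)}=p),\qquad p\in\mathcal P_k .
$$
See [20] for a measure-theoretic foundation. This defines a deterministic sequence by induction on $\tau$. We write $\phi^{(\tau)}$, $W_\tau$ and $D_\tau$ for the quantities attached to $\mu^{(\tau)}$.

**A note on the feedback.** The seed can encode a type, so different players may use different algorithms. Our lower bound lets players read all their signals, whereas the urn rule reads only the signal of the bundle played. Private noise is what makes stopping difficult. With exact public losses, all players could compute the same REP iterate and sample it with a uniform variable drawn once and for all. They would then stop switching as fast as the iterates converge.

### 3.2 Settling and commitment

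**Definition 2.** The *settling time* $\tilde T\le\infty$ is the first day from which $A^{(\tau)}$ is constant. A *commitment time* is a stopping time $T\le\infty$ of $(\mathcal F_\tau)$ such that, on every history, $A^{(\tau)}=A^{(T)}$ for all $\tau\ge T$. We set
$$
S_\tau=\max_k\mathbb P_k(T>\tau),\qquad \tilde S_\tau=\max_k\mathbb P_k(\tilde T>\tau)\le S_\tau .
$$

A player knows when she has committed, but need not know when she has settled. Only unsettled players can move the population, so
$$
\|\mu^{(t)}-\mu^{(\tau)}\|\le\tilde S_\tau\quad\text{and}\quad\|\phi^{(t)}-\phi^{(\tau)}\|\le \tilde S_\tau\qquad(t\ge\tau).\tag{1}
$$

**Proposition 1.** *Consider games whose losses lie in $(0,1)$. Suppose that in one of them a rule commits to each bundle with positive probability. Then the rule converges to $\mathcal N$ only in games that have an equilibrium with full support.*

*Proof.* For each $p$, some event $\{T=t,\ A^{(t)}=p\}\in\mathcal F_t$ has positive probability in the given game. The laws that different games induce on $\mathcal F_t$ are equivalent, so the event has positive probability in every game. Thus $\liminf_\tau\mu_p^{(\tau)}>0$, and every limit point has full support. ∎

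### 3.3 The urn rule

Fix $b>0$ and a large integer $N$, and put
$$
z_\tau=1+\frac{b^2\tau}{N^2},\qquad N_\tau=\lfloor N\sqrt{z_\tau}\rfloor,\qquad \gamma_\tau=\frac1{N_{\tau+1}},\qquad \alpha=\frac2{b^2}.
$$
For $N\ge b^2$ we have $N_{\tau+1}-N_\tau\in\{0,1\}$. We call $\tau$ a *growth day* if this difference is $1$. Let $\sigma_\tau=1$ on growth days and $\sigma_\tau=2$ otherwise.

**Definition 3 (Urn rule).** A player of population $k$ keeps an urn of $N_\tau$ balls labelled by bundles. The initial urn is deterministic, with at least $\lfloor N/|\mathcal P_k|\rfloor$ balls of each label. Draws are uniform, independent and with replacement. On day $\tau$:

1. She draws a ball and plays its label $A$.
2. If $Y_A^{(\tau)}=0$, she sets $B=A$. Otherwise she draws again and lets $B$ be the label drawn.
3. On a growth day, she adds a ball labelled $B$. On any other day, she draws a ball and changes its label to $B$.

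The commitment time $T$ is the first day on which all balls have the same label.

Let $\pi^{(\tau)}$ be the vector of label frequencies, so that $\mu^{(\tau)}_p=\mathbb E\pi_p^{(\tau)}$.

**Lemma 2.** *Write $\pi=\pi^{(\tau)}$, $\pi^+=\pi^{(\tau+1)}$, $\gamma=\gamma_\tau$ and $g_p=\sum_q\pi_q\ell_q(\mu^{(\tau)})-\ell_p(\mu^{(\tau)})$. Conditionally on the history of the urn, for $p\ne q$,*
$$
\mathbb E\,\pi_p^+=\pi_p+\gamma\pi_pg_p,\tag{2}
$$
$$
\mathbb E\,\pi^+_p\pi^+_q=\pi_p\pi_q\big[1-\sigma_\tau\gamma^2+\gamma(1-\gamma)(g_p+g_q)\big].\tag{3}
$$

*Proof.* We have $\mathbb P(B=p)=\pi_p(1-\ell_p)+\pi_p\sum_q\pi_q\ell_q=\pi_p(1+g_p)$. Write $\pi^+=\pi+\gamma X$. On a growth day, $X_p=\mathbf 1_{B=p}-\pi_p$. Otherwise $X_p=\mathbf 1_{B=p}-\mathbf 1_{B'=p}$, where the erased label $B'$ has law $\pi$ and is independent of $B$. In both cases
$$
\mathbb EX_p=\pi_pg_p,\qquad \mathbb EX_pX_q=-\pi_p\pi_q(\sigma_\tau+g_p+g_q).
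$$
Expanding $\pi_p^+\pi_q^+$ gives (3). ∎

The right side of (2) is the REP update of [10]. The urn differs from it by $\gamma_\tau$ times a bounded martingale difference, and $\sum\gamma_\tau^3<\infty$. By the Robbins–Monro criterion [1, Proposition 4.2], which is recalled in [10], each individual therefore follows an AREP update almost surely. Identity (3) is the analogue, with unequal losses, of identity (7) in [14].

We also need estimates on the rates. Since $|1/\gamma_\tau-N\sqrt{z_\tau}|\le1$,
$$
\frac1{2N\sqrt{z_\tau}}\le\gamma_\tau\le\min\Big(\frac1N,\frac2{N\sqrt{z_\tau}}\Big),\qquad \gamma_\tau^2=\frac1{N^2z_\tau}+O\big((N^2z_\tau)^{-3/2}\big).
$$
The error terms sum to $O(1/N)$, and the growth days contribute at most $\sum_{j>N}j^{-2}\le1/N$ to $\sum\gamma_\tau^2$. Hence, uniformly in $s\le t$,
$$
\sum_{s\le u<t}\sigma_u\gamma_u^2\quad\text{and}\quad 2\sum_{s\le u<t}\gamma_u^2\quad\text{both equal}\quad\alpha\log\frac{z_t}{z_s}+O(1/N).\tag{4}
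$$

## 4 Convergence of the urn rule

In this section Assumption 1 holds, all players use the urn rule, and $N$ is sufficiently large.

### 4.1 Diversity and descent

For distinct bundles $p,q$ of the same population, define the *diversity* $h^{(\tau)}_{pq}=\mathbb E[\pi_p^{(\tau)}\pi_q^{(\tau)}]$. Let
$$
\underline h_\tau=\min_k\min_{p\ne q\in\mathcal P_k}h^{(\tau)}_{pq},\qquad H_\tau=\max_k\sum_{p\ne q\in\mathcal P_k}h_{pq}^{(\tau)}\le1 .
$$
Taking expectations in Lemma 2 and using $|g_p|\le D_\tau$, we obtain
$$
\mu_p^{(\tau+1)}-\mu_p^{(\tau)}=\gamma_\tau\sum_{q\ne p}h^{(\tau)}_{pq}\big(\ell_q(\mu^{(\tau)})-\ell_p(\mu^{(\tau)})\big),\tag{5}
$$
$$
\Big|h_{pq}^{(\tau+1)}/h_{pq}^{(\tau)}-(1-\sigma_\tau\gamma_\tau^2)\Big|\le2\gamma_\tau D_\tau .\tag{6}
$$
So the population learns at rate $\gamma_\tau h^{(\tau)}_{pq}$. The individual noise lowers this rate, even though it has mean zero. Taking logarithms in (6) and using (4) gives
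$$
\Big|\log\frac{h_{pq}^{(t)}}{h_{pq}^{(s)}}+\alpha\log\frac{z_t}{z_s}\Big|\le C\Big(1+\sum_{s\le u<t}\gamma_uD_u\Big).\tag{7}
$$

**Lemma 3.** *For all $\tau$, $W_{\tau+1}\le W_\tau-\kappa\gamma_\tau\underline h_\tau D_\tau^2$.*

*Proof.* Let $Q=\sum_km_k\sum_{\{p,q\}\subset\mathcal P_k}h_{pq}^{(\tau)}(\ell_p-\ell_q)^2$, with losses evaluated at $\mu^{(\tau)}$. By (5), the increment $v=\mu^{(\tau+1)}-\mu^{(\tau)}$ satisfies $\langle\nabla V,v\rangle=-\gamma_\tau Q$. By Cauchy–Schwarz, $\|v\|^2\le C\gamma_\tau^2Q$. Since $\nabla V$ is Lipschitz and $\gamma_\tau\le1/N$, the potential decreases by at least $\gamma_\tau Q/2$. Finally, $Q\ge(\min_km_k)\,\underline h_\tau D_\tau^2$. ∎

At first, every urn follows the replicator equation closely. This brings the population near equilibrium before diversity is lost.

**Lemma 4.** *There is a constant $\beta\in(0,1)$ with the following property. For every $w>0$ there is $C_w$ such that, for all sufficiently large $N$, some day $\tau_1$ satisfies*
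$$
z_{\tau_1}\le2,\qquad\sum_{u<\tau_1}\gamma_u\le C_w,\qquad W_{\tau_1}\le w,\qquad\min_p\mu_p^{(\tau_1)}\ge\beta,\qquad\underline h_{\tau_1}\ge\beta^2 .
$$

The proof is in Appendix B. It matters that $\beta$ does not depend on $w$.

We next control the spread and the diversity together. Let
$$
I(z)=\int_1^zy^{-1/2-\alpha}\,dy .
$$
Set $\bar\tau=\infty$ if $\alpha\le1/2$. If $\alpha>1/2$, let $\bar\tau$ be the last day with $z_{\bar\tau}\le4$.

**Proposition 2.** *We have $\sum_{\tau<\bar\tau}\gamma_\tau D_\tau\le C$, and $W_\tau\le Ce^{-\kappa NI(z_\tau)}$ for every finite $\tau\le\bar\tau$.*

*Proof.* Take $\tau_1$ from Lemma 4. Until we fix $w$, all constants are independent of it. We show by induction that
$$
J_\tau:=\sum_{\tau_1\le u<\tau}\gamma_uD_u\le\beta/2\qquad(\tau_1\le\tau\le\bar\tau).
$$
Assume this for some $\tau<\bar\tau$, and let $\tau_1\le s\le\tau$. By (5), $\min_p\mu^{(s)}_p\ge\beta/2$. By (7), $\underline h_s\ge\kappa z_s^{-\alpha}$. Lemmas 1 and 3 then give $W_{s+1}\le(1-\kappa\gamma_sz_s^{-\alpha})W_s$, and therefore
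$$
W_s\le w\exp\Big(-\kappa\sum_{\tau_1\le u<s}\gamma_uz_u^{-\alpha}\Big),\qquad\tau_1\le s\le\tau+1.\tag{8}
$$
For $u<\bar\tau$ we have $\gamma_uz_u^{-\alpha}\ge\kappa/(Nz_u)$, because either $\alpha\le1/2$ or $z_u\le4$. So the sum in (8) is at least $\kappa N\log(z_s/z_{\tau_1})$. Using $D_s\le C\sqrt{W_s}$,
$$
J_{\tau+1}\le\frac{C\sqrt w}N\sum_{s\ge\tau_1}\Big(\frac{z_s}{z_{\tau_1}}\Big)^{-\kappa N}\le\frac{C\sqrt w}{N}\Big(1+\frac{N^2}{b^2}\cdot\frac{2}{\kappa N-1}\Big)\le C'\sqrt w .
$$
Fix $w$ so that $C'\sqrt w\le\beta/2$. This closes the induction.

The days before $\tau_1$ contribute at most $C_w$ to each of $\sum\gamma_uD_u$ and $\sum\gamma_uz_u^{-\alpha}$. This gives the first claim. The second follows from (8), the boundedness of $W$, and
$$
\sum_{u<\tau}\gamma_uz_u^{-\alpha}\ge \frac{N}{2b^2}\,I(z_\tau).\qquad∎
$$

### 4.2 From diversity to commitment

Small diversity means that a typical urn is dominated by one label. We need the other labels to disappear entirely.

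**Lemma 5.** *If $z_t\ge2z_s$ and $D_u\le\gamma_u$ for $s\le u<t$, then $S_t\le CH_s$.*

*Proof.* Fix a population and number the balls. We realize day $u$ with the following independent variables:

- two uniform positions $i_u,i_u'\in\{1,\dots,N_u\}$, for the draws in steps 1 and 2;
- the position $j_u$ that receives the label $B$, equal to $N_u+1$ on growth days and uniform otherwise;
- a uniform $U_u\in[0,1]$, with the observed signal given by $\mathbf 1\{U_u\le\ell_A\}$.

If $U_u>\max_p\ell_p$, then $B$ is the label of $i_u$, and we call $i_u$ the parent of $j_u$. If $U_u\le\min_p\ell_p$, then $B$ is the label of $i'_u$, and we call $i'_u$ the parent. In the remaining case, which has probability at most $D_u$, both are parents, with $i_u$ the first. The losses are deterministic, so parenthood does not depend on the labels.

Let $\mathcal A_t$ contain all positions on day $t$. Going backwards, obtain $\mathcal A_u$ from $\mathcal A_{u+1}$ by replacing $j_u$, if it is present, with its parents. Every label present on day $t$ is carried on day $s$ by a ball of $\mathcal A_s$. The set $\mathcal A_u$ depends only on the variables of days $u,\dots,t-1$. By backward induction, its law is invariant under permutations of $\{1,\dots,N_u\}$.

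Given $|\mathcal A_{u+1}|=a$, the position $j_u$ lies in $\mathcal A_{u+1}$ with probability $a\gamma_u$. In that case the first parent already lies in $\mathcal A_{u+1}\setminus\{j_u\}$ with probability $(a-1)/N_u\ge(a-1)\gamma_u$. A second parent exists with probability at most $\gamma_u$. The conditional mean of $|\mathcal A_u|$ is thus at most $a-\gamma_u^2a(a-2)$. By Jensen's inequality, $a_u=\mathbb E|\mathcal A_u|$ satisfies
$$
a_u\le a_{u+1}-\gamma_u^2a_{u+1}(a_{u+1}-2).
$$
In particular, $a_{u+1}\le2$ implies $a_u\le2$. So either $a_s\le2$, or all the $a_u$ exceed $2$ and
$$
\frac1{a_u-2}\ge\frac1{a_{u+1}-2}+\gamma_u^2 .
$$
In both cases, (4) gives $a_s\le2+\big(\sum_{s\le u<t}\gamma_u^2\big)^{-1}\le C$.

Now condition on the urn of day $s$, and let $p$ be a most frequent label. The set $\mathcal A_s$ is independent of this urn. The expected number of its balls with a label other than $p$ is therefore
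$$
a_s(1-\pi_p^{(s)})\le a_s\Big(1-\sum_q(\pi^{(s)}_q)^2\Big)=a_s\sum_{q\ne q'}\pi_q^{(s)}\pi_{q'}^{(s)} .
$$
If there is no such ball, then $T\le t$. Taking expectations proves the lemma. ∎

### 4.3 The threshold

**Theorem 1.** *Let Assumption 1 hold and fix $b>0$. The following holds for all $N$ above a bound that depends only on the structure, $L$, $\lambda(\cdot)$, $\underline\mu$ and $b$.*

1. *If $b\ge2$, then $\mu^{(\tau)}$ converges to a Nash equilibrium and almost every player commits. Moreover,*
$$
D_\tau\le Ce^{-\kappa NI(z_\tau)},\qquad \kappa z_\tau^{-2/b^2}\le S_\tau\le Cz_\tau^{-2/b^2}.
$$
2. *If $b<2$ and $\mu^{(0)}\notin\mathcal N$, then $\liminf_\tau D_\tau>0$. No limit point of $(\mu^{(\tau)})$ is an equilibrium.*

*Proof.* Suppose $b\ge2$, so that $\alpha\le1/2$ and $I(z)\ge\log z$. The bound on $D_\tau$ follows from Proposition 2 and Lemma 1. Since $\sum\gamma_\tau D_\tau\le C$, equation (5) shows that $\mu^{(\tau)}$ converges, and its limit has $D=0$. By (7), every $h_{pq}^{(\tau)}$ lies between $\kappa z_\tau^{-\alpha}$ and $Cz_\tau^{-\alpha}$. The lower bound on $S_\tau$ follows from $S_\tau\ge h_{pq}^{(\tau)}$.

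For the upper bound, note that $D_u\le Cz_u^{-\kappa N}\le\gamma_u$ whenever $z_u\ge2$, provided $N$ is large. If $z_t\ge6$, choose $s$ with $z_t/3\le z_s\le z_t/2$. Lemma 5 gives $S_t\le Cz_t^{-\alpha}$. For $z_t<6$ this bound is trivial.

Now suppose $b<2$, so that $\alpha>1/2$. Proposition 2 gives $W_{\bar\tau}\le Ce^{-\kappa N}$. Since $W_\tau$ is non-increasing,
$$
D_\tau\le Ce^{-\kappa N}\qquad(\tau\ge\bar\tau).\tag{9}
$$
Fix $\eta\in(0,1)$ with $\alpha':=(1-\eta)\alpha>1/2$. Let $\tau_2$ be the first day $\tau\ge\bar\tau$ with $D_\tau>\eta\gamma_\tau$. By (6) and (4),
$$
H_\tau\le Cz_\tau^{-\alpha'}\qquad(\bar\tau\le\tau\le\tau_2).\tag{10}
$$

We claim that $\tau_2$ is finite. Otherwise (10) gives $\sum\gamma_\tau H_\tau<\infty$. As $D$ is Lipschitz, (5) gives $D_{\tau+1}\ge(1-C\gamma_\tau H_\tau)D_\tau$ for all $\tau$, and each factor is at least $1/2$. Since $D_0>0$, the sequence $D_\tau$ would stay bounded away from zero. This contradicts $D_\tau\le\eta\gamma_\tau\to0$.

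By (9), $\eta\gamma_{\tau_2}\le Ce^{-\kappa N}$, so $z_{\tau_2}$ is at least exponentially large in $N$. Choose $s\ge\bar\tau$ with $z_{\tau_2}/3\le z_s\le z_{\tau_2}/2$. Lemma 5 and (10) give
$$
S_{\tau_2}\le Cz_{\tau_2}^{-\alpha'}\le CNz_{\tau_2}^{1/2-\alpha'}\,\gamma_{\tau_2}.
$$
The coefficient of $\gamma_{\tau_2}$ tends to zero as $N\to\infty$. By (1), for large $N$ and all $\tau\ge\tau_2$,
$$
D_\tau\ge D_{\tau_2}-CS_{\tau_2}\ge\eta\gamma_{\tau_2}/2>0.\qquad∎
$$

For $b>2$ and fixed $N$, the spread decays as $\exp(-\Omega(\tau^{1/2-2/b^2}))$. This is far faster than the accuracy $\tau^{-1/2}$ with which one player can estimate a loss. For $b<2$ the error is permanent, though by (9) it is exponentially small in the initial urn size.

**Remark 1.** The convergence proof also covers the linear reward-inaction scheme,
$$
\pi_p^+=\pi_p+\gamma_\tau(1-Y_A)(\mathbf 1_{A=p}-\pi_p),
$$
with the same initial condition and rates. Here (2) holds, and (3) holds with $\sigma_\tau$ replaced by $1-\sum_q\pi_q\ell_q\le1$. Proposition 2 uses only the lower bound on diversity in (7), which now holds with $\alpha=1/b^2$. So for $b\ge\sqrt2$ and large $N$, the population converges to an exact equilibrium. With the same rates, a single learner facing two arms with distinct positive success probabilities converges to the worse arm with positive probability [14, Theorem 1(b)].

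## 5 A lower bound for all learning rules

We now show that no rule improves on the order obtained with $b=2$. The intuition is as follows. After $\tau$ signals, a loss difference $\delta$ changes the law of a player's choice by $O(\delta\sqrt\tau)$. Between days $\tau$ and $2\tau$, the uncommitted players can therefore remove only a fraction $O(S_\tau\sqrt\tau)$ of an imbalance. If this fraction is small, the imbalance shrinks more slowly than the reserve that must absorb it.

### 5.1 The space of games

Let $\mathcal C$ be the set of $c\in C^1([0,1])^{\mathcal R}$ such that $c_r>0$ and $c_r'>0$ for all $r$, all losses are less than $1$, and some equilibrium has full support. This set is nonempty for every routing game on an acyclic network: at the loads of a fully supported distribution, let the edge costs be the increments of a function of small range that increases along edges.

For $c\in\mathcal C$ the potential is strictly convex in the loads. So the equilibrium load $\phi^*(c)$ is unique and, by compactness, continuous in $c$. For $\hat c$ near $c$ we can write $\phi^*(\hat c)-\phi^*(c)=\bar Mv$ with $v$ small and tangent to $\Delta$. Then $\mu^*+v$ is an equilibrium of $\hat c$. Thus $\mathcal C$ is open, and Assumption 1 holds on it with locally uniform parameters.

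Let $\mathcal C_L\subset\mathcal C$ be the open subset on which $c_r'<L$ and $1/L<\ell_p<1-1/L$ everywhere. These sets cover $\mathcal C$. In this section, constants depend only on the structure and on $L$.

### 5.2 Sensitivity to the losses

**Lemma 6.** *Run the same rule in two games of $\mathcal C_L$, and mark the second with hats. Let $\delta_u$ be the largest difference between the two runs in the loss of a bundle on day $u$. For $s\le t$, put*
$$
\Theta=\big\|(\hat\phi^{(t)}-\hat\phi^{(s)})-(\phi^{(t)}-\phi^{(s)})\big\|.
$$

1. *We have $\Theta\le C\,(S_s+\hat S_s)^{1/2}\big(\sum_{u<t}S_u\delta_u^2\big)^{1/2}$.*
2. *If $\tilde S_s\le\xi\le1/2$ in both games, then $\Theta\le C\,\xi\sqrt{\log(1/\xi)}\,\big(\sum_{u<t}\delta_u^2\big)^{1/2}$.*

*Proof.* Fix a population and a resource $r$, and let $Z=\mathbf 1\{r\in A^{(t)}\}-\mathbf 1\{r\in A^{(s)}\}$. It suffices to bound $|\hat{\mathbb E}Z-\mathbb EZ|$. The log-likelihood ratio of the signals of day $u$ is at most $C\delta_u$ in absolute value. Its mean under either law is at most $C\delta_u^2$ in absolute value, because the divergence between Bernoulli laws of means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$.

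For the first bound, $Z$ is $\mathcal F_{T\wedge t}$-measurable and vanishes on $\{T\le s\}$. Let $\Lambda=d\hat{\mathbb P}/d\mathbb P$ on $\mathcal F_{T\wedge t}$. By Cauchy–Schwarz,
$$
|\hat{\mathbb E}Z-\mathbb EZ|^2=\big|\mathbb E[Z(\sqrt\Lambda+1)(\sqrt\Lambda-1)]\big|^2\le2(S_s+\hat S_s)\,\mathbb E(\sqrt\Lambda-1)^2 .
$$
Since $\{T>u\}$ is independent of $Y^{(u)}$,
$$
\mathbb E(\sqrt\Lambda-1)^2=2\,\mathbb E(1-\sqrt\Lambda)\le-\mathbb E\log\Lambda\le C\sum_{u<t}\mathbb P(T>u)\,\delta_u^2 .
$$

For the second bound, let $v^2=\sum_{u<t}\delta_u^2$. Under either law, $Z\ne0$ with probability at most $\xi$, so the claim is immediate if $v\ge1$. Otherwise, let $X$ be the log-likelihood ratio on $\mathcal F_t$. Hoeffding's inequality shows that, under either law, $|X|>Cv(1+y)$ with probability at most $2e^{-y^2}$. Splitting at $y=\sqrt{\log(1/\xi)}$ bounds both $\mathbb E|ZX|$ and $\hat{\mathbb E}|ZX|$ by $Cv\xi\sqrt{\log(1/\xi)}$. The claim follows from $|e^X-1|\le|X|(1+e^X)$. ∎

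### 5.3 The optimal rate of commitment

Recall that a set is meagre if it is a countable union of nowhere dense sets. By Baire's theorem, a meagre subset of $\mathcal C_L$ contains no nonempty open set.

**Theorem 2.** *For each $L$ there is $\epsilon>0$, depending only on $L$ and the structure, with the following property. For every learning rule and commitment time, and for all $c\in\mathcal C_L$ outside a meagre set, convergence of $\mu^{(\tau)}$ to $\mathcal N$ implies*
$$
\limsup_{\tau\to\infty}\sqrt\tau\,S_\tau\ge\epsilon\qquad\text{and}\qquad\limsup_{\tau\to\infty}\sqrt{\tau\log\tau}\;\tilde S_\tau\ge\epsilon .
$$

*Proof.* We treat $S_\tau$ first. For $n\ge2$, let $\mathcal E_n$ be the set of $c\in\mathcal C_L$ such that
$$
S_\tau(c)\le\frac\epsilon{\sqrt\tau}\quad\text{and}\quad\|\phi^{(\tau)}(c)-\phi^*(c)\|\le\frac\epsilon{\sqrt\tau}\qquad\text{for all }\tau\ge n.\tag{11}
$$
By (1), a game in which the rule converges and $\limsup\sqrt\tau S_\tau<\epsilon$ belongs to some $\mathcal E_n$.

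The probability of an event of $\mathcal F_\tau$ is a polynomial in the losses of the earlier days. By induction, $\phi^{(\tau)}$ and $S_\tau$ are continuous in $c$. So $\mathcal E_n$ is closed in $\mathcal C_L$, and it suffices to show that it has empty interior. Suppose instead that it contains a nonempty open set $\mathcal U$.

*Step 1: choice of a game.* Write $\phi^{(\infty)}=\phi^*$. For $r\in\mathcal R$ and $s,t\in\mathbb N\cup\{\infty\}$, the set $\{c:\phi_r^{(s)}(c)=\phi_r^{(t)}(c)\}$ is closed, so its boundary is nowhere dense. Choose $c\in\mathcal U$ on none of these countably many boundaries. Then each equality $\phi_r^{(s)}=\phi_r^{(t)}$ that holds at $c$ *persists* on a neighborhood of $c$. From now on, loads without an argument refer to $c$.

*Step 2: moving the equilibrium without changing its losses.* Take distinct bundles $p,q$ of one population. Let $d=\mathbf 1_p-\mathbf 1_q\in\{0,\pm1\}^{\mathcal R}$, and let $\mathcal R_d$ be its support. Since $\mu^*$ has full support, $0<\phi_r^*<1$ for $r\in\mathcal R_d$.

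For $r\in\mathcal R_d$, let $\chi_r:[0,1]\to[0,1]$ be smooth, zero near $0$ and $1$, and equal to one near $\phi^*_r$. For small $\theta>0$, define
$$
c_r^\theta(x)=c_r\big(x-\theta d_r\chi_r(x)\big)\quad(r\in\mathcal R_d),\qquad c_r^\theta=c_r\quad(r\notin\mathcal R_d).
$$
As $\theta\to0$, $c^\theta$ tends to $c$ in $C^1$, so $c^\theta\in\mathcal U$ for small $\theta$. Starting from $\mu^*$, move a mass $\theta$ from $q$ to $p$. The resulting distribution has the same resource costs in $c^\theta$ as $\mu^*$ has in $c$. It is therefore an equilibrium, and
$$
\phi^*(c^\theta)=\phi^*+\theta d.\tag{12}
$$
Moreover, suppose each $\chi_r$ vanishes at $\phi_r^{(u)}$ for all $u<s$. By induction, the two runs then have the same losses before day $s$, and the same loads up to and including day $s$.

It follows that $\phi_r^{(s)}\ne\phi_r^*$ for all $s\in\mathbb N$ and $r\in\mathcal R_d$. Otherwise, take the first $s$ at which equality holds for some such $r$, and choose the functions $\chi$ to vanish at all earlier loads. The perturbation leaves $\phi_r^{(s)}$ fixed and moves $\phi_r^*$, contrary to persistence.

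*Step 3: hiding the perturbation until day $n$.* The sets $\mathcal E_n$ increase with $n$. We may therefore enlarge $n$ so that $0<\phi_r^{(t)}<1$ for all $t\ge n$ and $r\in\mathcal R_d$. For such $r$, put
$$
F_r=\{0,1\}\cup\{\phi_r^{(s)}:s<n\},\qquad G_r=\{\phi_r^{(t)}:n\le t\le\infty\}\setminus F_r .
$$
We have $\phi_r^{(t)}\to\phi^*_r\notin F_r$. So $G_r$ is compact, and $\phi_r^{(t)}\in F_r$ for only finitely many $t$. Choose $\eta>0$ and functions $\chi_r$ that vanish near $F_r$ and equal one within distance $\eta$ of $G_r$. Fix $\theta\in(0,\eta/2]$ small enough for Step 2 to apply, and for the finitely many equalities $\phi_r^{(t)}=\phi_r^{(s)}$ with $s<n\le t$ and $r\in\mathcal R_d$ to persist at $c^\theta$.

Define
$$
\zeta_t=\phi^{(t)}(c^\theta)-\phi^{(t)}-\theta d .
$$
The two runs have the same loads on day $n$, and both games lie in $\mathcal E_n$. By (11) and (12),
$$
\|\zeta_n\|=\theta,\qquad\|\zeta_t\|\le2\epsilon/\sqrt t\quad(t\ge n).\tag{13}
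$$
We claim that the loss differences between the two runs satisfy
$$
\delta_t=0\quad(t<n),\qquad\delta_t\le2L|\mathcal R|\,\|\zeta_t\|\quad(t\ge n).\tag{14}
$$
The first part follows from Step 2. For the second, let $x=\phi_r^{(t)}$ and $\hat x=\phi_r^{(t)}(c^\theta)$. We bound $|c_r^\theta(\hat x)-c_r(x)|$ in each possible case.

- If $r\notin\mathcal R_d$, it is at most $L|\zeta_{t,r}|$.
- If $r\in\mathcal R_d$ and $x\in F_r$, persistence gives $\hat x=x$, so it is zero.
- If $r\in\mathcal R_d$, $x\in G_r$ and $|\hat x-x|<\eta$, then $\chi_r(\hat x)=1$, so it is at most $L|\zeta_{t,r}|$.
- In the remaining case, $|\zeta_{t,r}|\ge\eta-\theta\ge\theta$, so it is at most $L(|\zeta_{t,r}|+\theta)\le2L|\zeta_{t,r}|$.

This proves (14). The constant in (14) does not depend on $n$, $\chi$ or $\theta$.

*Step 4: the discrepancy decays too slowly.* Set
$$
s_j=2^jn,\qquad x_j=\|\zeta_{s_j}\|,\qquad y_j=\max_{s_j\le t\le s_{j+1}}\|\zeta_t-\zeta_{s_j}\| .
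$$
On the $i$-th block we have $\|\zeta_u\|\le x_i+y_i$ and $\sum_{s_i\le u<s_{i+1}}S_u\le\epsilon\sqrt{s_i}$. The first part of Lemma 6 and (14) give
$$
y_j\le C_0\epsilon\Big(\sum_{i\le j}2^{(i-j)/2}(x_i+y_i)^2\Big)^{1/2}\le C_0\epsilon\sum_{i\le j}2^{(i-j)/4}(x_i+y_i),\tag{15}
$$
where $C_0$ depends only on $L$ and the structure. Take $\epsilon\le1/(200C_0)$.

We show by induction that $y_j\le x_j/10$. If this holds for all $i<j$, then $x_{i+1}\ge0.9\,x_i$ for these $i$, and so $x_i+y_i\le1.1\cdot0.9^{\,i-j}x_j$. Since
$$
1.1\sum_{l\ge1}\big(2^{-1/4}/0.9\big)^l<16,
$$
inequality (15) gives $y_j\le(17x_j+y_j)/200$. Hence $y_j\le x_j/10$.

It follows that $x_j\ge0.9^{\,j}\theta$ for all $j$. But (13) gives $x_j=O(2^{-j/2})$, and $2^{-1/2}<0.9$. This contradiction proves the statement about $S_\tau$.

*Step 5: settling times.* Replace the first condition in (11) by $\tilde S_\tau(c)\le\xi_\tau$, where $\xi_\tau=\epsilon/\sqrt{\tau\log\tau}$. The event $\{\tilde T>\tau\}$ is an increasing union of events that depend on finitely many days. So $\tilde S_\tau$ is lower semicontinuous, and $\mathcal E_n$ is again closed.

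Steps 1 to 3 are unchanged, except that we also take $n$ large enough that $\xi_\tau\le1/2$ and $\log(1/\xi_\tau)\le\log\tau$ for $\tau\ge n$. The second part of Lemma 6 gives
$$
y_j\le C\epsilon\Big(\sum_{i\le j}2^{i-j}(x_i+y_i)^2\Big)^{1/2}.
$$
This implies (15), after enlarging $C_0$, and the same contradiction follows. ∎

**Corollary 1.** *Every game in $\mathcal C$ has a neighborhood on which a single learning rule, using one bit of feedback per day, converges to a Nash equilibrium with $S_\tau=O(\tau^{-1/2})$. No learning rule converges to $\mathcal N$ with $S_\tau=o(\tau^{-1/2})$ on all of a nonempty open subset of $\mathcal C$.*

*Proof.* Assumption 1 holds with locally uniform parameters, so Theorem 1 with $b=2$ gives the first statement. The second follows from Theorem 2 and Baire's theorem. ∎

**Corollary 2.** *Fix a learning rule. For all $c\in\mathcal C$ outside a meagre set, convergence to $\mathcal N$ implies $\max_k\mathbb E_k\sqrt T=\infty$, and $\max_k\mathbb E_k\tilde T^{a}=\infty$ for every $a>1/2$. In particular, the mean date of a player's last switch is infinite.*

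*Proof.* A random time with a finite moment of order $a$ has tail $o(\tau^{-a})$. Apply Theorem 2 to each integer $L$. ∎

## 6 Conclusion

Players who learn from private noisy losses can all stop after finitely many days and still leave the population at an exact Nash equilibrium. In generic games this requires a reserve of order $\tau^{-1/2}$ of uncommitted players on infinitely many days $\tau$. A sampled replicator rule with urns of size about $2\sqrt\tau$ attains this order, and with any smaller constant it misses the equilibrium.

When players keep the right to switch again, our bounds place the optimal unsettled fraction between $(\tau\log\tau)^{-1/2}$ and $\tau^{-1/2}$. We have not determined whether the logarithmic factor can be gained.

## References

1. M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
2. T. Börgers and R. Sarin. Learning through reinforcement and replicator dynamics. *J. Econom. Theory* 77, 1997.
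3. O. Bournez and J. Cohen. Learning equilibria in games by stochastic distributed algorithms. arXiv:0907.1916.
4. P. Mertikopoulos and A. L. Moustakas. Balancing traffic in networks: redundancy, learning and the effect of stochastic fluctuations. arXiv:0912.4012.
5. R. Cominetti, E. Melo and S. Sorin. A payoff-based learning procedure and its application to traffic games. *Games Econom. Behav.* 70, 2010.
6. Q. Cui, Z. Xiong, M. Fazel and S. S. Du. Learning in congestion games with bandit feedback. arXiv:2206.01880.
7. L. Dadi, I. Panageas, S. Skoulakis, L. Viano and V. Cevher. Polynomial convergence of bandit no-regret dynamics in congestion games. arXiv:2401.09628.
8. J. Duffy and E. Hopkins. Learning, information, and sorting in market entry games: theory and evidence. *Games Econom. Behav.* 51, 2005.
9. S. Fischer and B. Vöcking. On the evolution of selfish routing. *Proc. ESA*, 2004.
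10. W. Krichene, B. Drighès and A. M. Bayen. Learning Nash equilibria in congestion games. arXiv:1408.0017. Published as Online learning of Nash equilibria in congestion games, *SIAM J. Control Optim.* 53, 2015.
11. S. M. Krone and C. Neuhauser. Ancestral processes with selection. *Theoret. Population Biol.* 51, 1997.
12. R. Lahkar and R. M. Seymour. Reinforcement learning in population games. *Games Econom. Behav.* 80, 2013.
13. T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.
14. D. Lamberton, G. Pagès and P. Tarrès. When can the two-armed bandit algorithm be trusted? *Ann. Appl. Probab.* 14, 2004.
15. K. Michou, M. Kontalexi and D. Fotakis. Last-iterate equilibrium learning in symmetric congestion games under semi-bandit feedback. arXiv:2611.34861.
16. P. A. P. Moran. Random processes in genetics. *Proc. Cambridge Philos. Soc.* 54, 1958.
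17. M. Perepelitsa. The time scales of the aggregate learning and sorting in market entry games with large number of players. arXiv:1507.05376.
18. A. Robertson. A theory of limits in artificial selection. *Proc. Roy. Soc. London B* 153, 1960.
19. M. Rothschild. A two-armed bandit theory of market pricing. *J. Econom. Theory* 9, 1974.
20. Y. Sun. The exact law of large numbers via Fubini extension and characterization of insurable risks. *J. Econom. Theory* 126, 2006.

## Appendix A: Proof of Lemma 1

Let $\phi^*=\bar M\mu^*$. The losses at $\mu^*$ are constant within each population, so $\langle c(\phi^*),\bar Mv\rangle=0$ for every $v$ tangent to $\Delta$. Since the $c_r$ are non-decreasing and $L$-Lipschitz,
$$
W(\mu)=\sum_r\int_{\phi_r^*}^{\phi_r}\big(c_r(u)-c_r(\phi^*_r)\big)\,du\ \ge\ \frac1{2L}\sum_r\big(c_r(\phi_r)-c_r(\phi_r^*)\big)^2 .
$$
We also have $D(\mu)\le\sum_r|c_r(\phi_r)-c_r(\phi_r^*)|$, so $D^2\le CW$. Thus $D$ vanishes on $\mathcal N$. Conversely, $D(\mu)=0$ implies $\mu\in\mathcal N$ by definition.

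For the second claim, let $G=\langle c(\phi)-c(\phi^*),\phi-\phi^*\rangle$. The integral formula above shows that $W\le G$. Let $y$ be the restriction of $\phi-\phi^*$ to the resources with non-constant cost. All loads under $\mu$ and $\mu^*$ are at least $a=\frac12\min(\beta,\underline\mu)\min_km_k$, so $G\ge\lambda(a)\|y\|^2$.

A linear map has a linear right inverse on its image. So there is a tangent vector $v$ with $\|v\|\le C\|y\|$ such that $\bar Mv$ agrees with $y$ on the non-constant resources. Then
$$
G=\langle c(\phi)-c(\phi^*),\bar Mv\rangle=\sum_km_k\sum_{p\in\mathcal P_k}\ell_p(\mu)v_p\le CD(\mu)\|y\| .
$$
The two bounds on $G$ give $W\le G\le CD(\mu)^2/\lambda(a)$. ∎

## Appendix B: Proof of Lemma 4

Let $x(t)$ solve the replicator equation
$$
\dot x_p=x_p\Big(\sum_{q\in\mathcal P_k}x_q\ell_q(x)-\ell_p(x)\Big),\qquad p\in\mathcal P_k,\qquad x(0)=\mu^{(0)}.
$$
We use two standard Lyapunov functions, the potential and the entropy; see [9, 4]. The derivative of $V(x(t))$ is minus a weighted sum of variances of losses, so $W(x(t))$ is non-increasing. The non-negative function
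$$
E(t)=-\sum_km_k\sum_{p\in\mathcal P_k}\mu_p^*\log x_p(t)
$$
satisfies $\dot E=\langle\nabla V(x),\mu^*-x\rangle\le-W(x)$, by convexity.

For $N\ge|\mathcal P|$, all initial frequencies are at least $1/(2|\mathcal P|)$, so $E(0)\le E_0:=\log(2|\mathcal P|)$. Hence, for all $t>0$,
$$
W(x(t))\le \frac{E_0}t,\qquad x_p(t)\ge2\beta,\quad\text{where }\ 2\beta:=\exp\Big(-\frac{E_0}{\underline\mu\,\min_km_k}\Big).
$$

Put $t_1=2E_0/w$ and $\Gamma_\tau=\sum_{u<\tau}\gamma_u$. Let $\tau_1$ be the first day with $\Gamma_{\tau_1}\ge t_1$, so that $\Gamma_{\tau_1}\le t_1+1=:C_w$. We have $\gamma_u\ge1/(3N)$ as long as $z_u\le2$, that is, for $u\le N^2/b^2$. Thus $z_{\tau_1}\le2$ for large $N$.

Let $\varepsilon_\tau=\max_k\mathbb E_k\|\pi^{(\tau)}-x^k(\Gamma_\tau)\|$, where $x^k$ is the component of population $k$. Then $\|\mu^{(\tau)}-x(\Gamma_\tau)\|\le\varepsilon_\tau$. The drift in (2) is Lipschitz in $(\pi,\mu)$, and the martingale increments are $O(\gamma_u)$. Therefore
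$$
\varepsilon_\tau\le C\sum_{u<\tau}\gamma_u\varepsilon_u+C\Big(\sum_{u<\tau}\gamma_u^2\Big)^{1/2}+C\sum_{u<\tau}\gamma_u^2 ,
$$
where the last two terms bound the martingale and the discretization error. Since $\sum_{u<\tau_1}\gamma_u^2\le C_w/N$, Gronwall's lemma gives
$$
\varepsilon_{\tau_1}\le Ce^{CC_w}\big(\sqrt{C_w/N}+C_w/N\big).
$$
This tends to zero as $N\to\infty$, uniformly over games with the same parameters in Assumption 1. The point $x(\Gamma_{\tau_1})$ has $W\le w/2$ and all coordinates at least $2\beta$. So for large $N$ we obtain $W_{\tau_1}\le w$, $\min_p\mu_p^{(\tau_1)}\ge\beta$ and $\underline h_{\tau_1}\ge\beta^2$. ∎
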